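# THE EXACT MOMENT CONDITION IN THE BERRY–ESSEEN THEOREM FOR STOPPING FUNCTIONALS OF AN I.I.D. SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shift method estimates the expectation of a functional $F$ by averaging it over the shifts of a single path. Ben Alaya and Pagès proved a Central Limit Theorem (CLT) when $F\in L^{2+\delta}$ is measurable at a stopping time $T$ having a moment of order greater than $(2+\delta)/(1+\delta)$. We show that, for i.i.d. sequences and $1\le\delta\le\infty$, this exponent is the exact threshold for the Berry–Esseen rate. If the moment of order $(2+\delta)/(1+\delta)$ is finite and the limit variance is positive, the normal approximation holds at rate $n^{-1/2}$. For every law of $T$ for which this moment is infinite, we construct a functional in $L^{2+\delta}$ that satisfies the CLT but misses this rate under every centring and scaling. We also find the best rate exponent for every $\delta>0$ and every moment of $T$ of order at least 1. The rate $n^{-1/2}$ extends to stationary geometrically ergodic Markov chains when $\delta>1$ and $T$ has a moment of order strictly above the threshold.

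*Keywords:* shift method; stopping time; Berry–Esseen theorem; lower bound

2020 Mathematics Subject Classification: Primary 60F05; Secondary 60G40; 65C05

## 1. Introduction and mathematical framework

A simulated random variable is a function of a random number of draws, and this number is a stopping time. The shift method (Bouleau [4], Ben Alaya [1]) reuses the draws from one sample to the next. Its confidence intervals therefore rest on a CLT for dependent variables, and one would like to know how accurate they are.

Let $(X_k)_{k\ge0}$ be the canonical process on $(\mathbb R^d)^{\mathbb N}$, with natural filtration $(\mathcal F_k)$ and shift $\theta$, and let $\mathbb P$ be a stationary distribution. Let $T$ be a stopping time and $F$ a centred $\mathcal F_T$-measurable functional. Set

$$S_n(F):=\sum_{k=0}^{n-1}F\circ\theta^k,\qquad \sigma^2(F):=\mathrm{Var}(F)+2\sum_{k\ge1}\mathrm{Cov}(F,F\circ\theta^k).$$

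For $0<\delta\le\infty$ we write $q:=2+\delta$, and $q':=(2+\delta)/(1+\delta)$ for its conjugate exponent ($q'=1$ if $\delta=\infty$).

Suppose that the process is α-mixing with $\sum_n\alpha(n)^{\delta/(2+\delta)}<\infty$, that $F\in L^q$, and that $T$ has a moment of order greater than $q'$. Ben Alaya and Pagès [2] showed that $\sigma^2(F)$ converges absolutely and that, if it is positive,

$$\Delta_n(F):=\sup_x\big|\mathbb P\big(S_n(F)\le x\,\sigma(F)\sqrt n\big)-\Phi(x)\big|\longrightarrow0,$$

where $\Phi$ is the standard normal distribution function. The closest results on the speed of this convergence are the following.

1. For functions of $X_0$ alone, Tikhomirov [16] obtained the rate $n^{-1/2}\log^2n$ under geometric α-mixing and a third moment. Bolthausen [3] obtained $n^{-1/2}$ for Harris chains under moment and mixing conditions.

2. For functionals of an i.i.d. sequence, let $\vartheta_k(u)$ be the $L^u$-norm of the change in $F$ when $X_k$ is resampled. Jirak [11] proved the rate $n^{-1/2}$ when $\sum_kk^2\vartheta_k(3)<\infty$. In [12] he lowered the weight to $k^b$, with $b$ close to $1/2$ when $u$ is large; see also [13].

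3. For regular observables of two-sided finitary factors, Briceño, Kosloff and Paviato [5] obtain the rate $n^{-1/2+\varepsilon}$. They require a moment of the coding radius whose order tends to infinity as $\varepsilon\to0$.

Conditions on $\vartheta_k$ are costly for stopping functionals. Let $T$ be a function of $X_0$ with $\mathbb P(T\ge k)\asymp k^{-a}$, and let $F=\zeta_0\zeta_1\cdots\zeta_T$ be a product of independent signs. Then $\vartheta_k(u)\asymp k^{-a/u}$, so [11] needs $a>9$ and [12] needs at least $a>9/2$. Even the summability of $\vartheta_k(2)$ needs $a>2$. The results below need only $a>1$.

This paper determines when the CLT of [2] can be improved to the Berry–Esseen rate. For i.i.d. sequences and $\delta\ge1$, a law of $T$ guarantees $\Delta_n(F)=O(n^{-1/2})$ for all $F\in L^q$ with $\sigma(F)>0$ if and only if

$$\mathbb E\big(T^{(2+\delta)/(1+\delta)}\big)<\infty .$$

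Thus the condition is $\mathbb E(T^{3/2})<\infty$ for functionals with three moments, and $\mathbb E(T)<\infty$ for bounded ones.

Section 2 collects three classical tools. Section 3 contains the lower bound (Theorem 1). Section 4 gives moment estimates for stopped sums, and Section 5 uses them to prove the matching upper bound (Theorems 2 and 3). Section 6 treats geometrically ergodic Markov chains under strict moment inequalities (Theorem 4).

Throughout, the rate under study is $n^{-\gamma/2}$, and

$$0<\gamma\le\min(1,\delta),\qquad\beta:=\frac{1+\gamma}2,\qquad p:=\max(1,\beta q').$$

For $\gamma=1$ we have $p=q'$. Constants $C$ may depend on the model and on $F$, $T$, $\gamma$, $\delta$, but not on time indices or on the Fourier variable $t$.

## 2. Some background

### 2.1. Square functions and smoothing

For an integrable centred $Z$, put $P_jZ:=\mathbb E(Z|\mathcal F_j)-\mathbb E(Z|\mathcal F_{j-1})$, with $\mathcal F_{-1}$ trivial, and $[Z]:=\sum_{j\ge0}(P_jZ)^2$. The map $Z\mapsto[Z]^{1/2}$ is subadditive. Burkholder's inequality [6] states that, for $1<u<\infty$, the norms $\|Z\|_u$ and $\|[Z]^{1/2}\|_u$ are equivalent, with constants depending only on $u$.

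Esseen's inequality ([8], Section XVI.3) states that, for any random variable $S$ and any $\sigma,t_0>0$,

$$\sup_x|\mathbb P(S\le x\sigma\sqrt n)-\Phi(x)|\le\int_{-t_0}^{t_0}\big|\mathbb Ee^{\mathrm itS}-e^{-n\sigma^2t^2/2}\big|\frac{dt}{|t|}+\frac{4}{t_0\sigma\sqrt n}.\tag{1}$$

### 2.2. Bounded cylindrical functions

Let $F$ be a bounded centred function of finitely many coordinates of an i.i.d. sequence, with $\sigma:=\sigma(F)>0$. The $k$th cumulant of $S_n(F)$ has modulus at most $nC^kk!$ ([9], Chapter 9). The second and third cumulants are affine in $n$ for large $n$. Hence, with $c_3:=\lim_n\mathbb E(S_n(F)^3)/n$ and uniformly for $s$ in compact sets,

$$\mathbb Ee^{\mathrm isS_n(F)/(\sigma\sqrt n)}=e^{-s^2/2}\Big(1-\frac{\mathrm ic_3s^3}{6\sigma^3\sqrt n}\Big)+O(1/n).\tag{2}$$

## 3. A lower bound for stopping functionals

Let $\mathcal D(W)$ be the infimum of the Kolmogorov distances between the law of $W$ and the non-degenerate normal laws. Clearly $\mathcal D(S_n(F))\le\Delta_n(F)$.

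**Theorem 1.** *Let $\mathcal L$ be a law on $\mathbb N$. Assume one of the following:*

*(i) $\gamma=1$ and $\mathcal L$ has an infinite moment of order $q'$;*

*(ii) $\gamma<1$ and $\limsup_kk^{\beta q'}\mathcal L([k,\infty))=\infty$.*

*Then there are an i.i.d. sequence in $\mathbb R^2$, a stopping time $T$ with law $\mathcal L$ and a centred $F\in L^q(\mathcal F_T)$ such that $\sigma^2(F)$ converges absolutely, $\sigma(F)\ge1$ and $\Delta_n(F)\to0$, but*

$$\limsup_{n\to\infty}\,n^{\gamma/2}\,\mathcal D(S_n(F))=\infty .$$

### 3.1. A family of functionals

Let $X_k=(\zeta_k,T_k)$, where the $\zeta_k$ are uniform on $\{-1,1\}$, the $T_k$ have law $\mathcal L$, and all are independent. Take $T:=T_0$. For $\ell\in\{2,4,8,\dots\}$ set $A_\ell:=\{\ell\le T<2\ell\}$, $u_\ell:=\mathbb P(A_\ell)$ and

$$f_\ell:=\cos^\ell(\ell^{-1/2})-\cos\big(\ell^{-1/2}(\zeta_1+\dots+\zeta_\ell)\big).$$

Each $f_\ell$ is centred, is bounded by 2 and has variance at most 1. For $a\in\{1,2\}$ and a non-negative sequence $h=(h_\ell)$, define

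$$Q^h:=\sum_\ell h_\ell\mathbf 1_{A_\ell}f_\ell,\qquad F^{a,h}:=a\zeta_0+Q^h,\qquad|h|:=\Big\|\sum_\ell h_\ell\mathbf 1_{A_\ell}\Big\|_q+\sum_\ell\sqrt\ell\,h_\ell u_\ell .$$

If $|h|<\infty$, then $F^{a,h}$ is centred and lies in $L^q(\mathcal F_T)$.

**Lemma 1.** *If $|h|<\infty$, then*

$$\mathrm{Var}(Q^h)+2\sum_{k\ge1}|\mathrm{Cov}(Q^h,Q^h\circ\theta^k)|\le\sum_\ell h_\ell^2u_\ell+2\Big(\sum_\ell\sqrt\ell\,h_\ell u_\ell\Big)^2\le2|h|^2.\tag{3}$$

*Moreover $a^2\le\sigma^2(F^{a,h})\le a^2+2|h|^2$, and $\Delta_n(F^{a,h})\to0$.*

*Proof.* For $k\ge1$ the covariance equals $\sum_{\ell,\ell'}h_\ell u_\ell h_{\ell'}u_{\ell'}\mathbb E(f_\ell\cdot f_{\ell'}\circ\theta^k)$. By symmetry of the Walsh expansion of $f_\ell$, its conditional expectation given $j$ of its arguments has variance at most $j/\ell$. So the last expectation has modulus at most $(\ell\wedge\ell')^{1/2}(\ell\vee\ell')^{-1/2}$. It vanishes for $k\ge\ell$, and (3) follows.

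Since $Q^h$ is even in the signs, its shifts are uncorrelated with the $\zeta_k$. This gives the bounds on $\sigma^2$. The CLT holds for finitely supported $h$ by (2). It extends to all $h$, because (3) bounds the normalized variance contributed by the tail of $h$, uniformly in $n$. ∎

### 3.2. Distance to the normal laws

**Lemma 2.** *Let $\chi$ be a continuous complex function that is not a linear combination of $s$ and $s^2$. There is $c(\chi)>0$ with the following property. If $0<\eta_n\to0$ and*

$$\mathbb Ee^{\mathrm isW_n}=e^{-s^2/2}(1+\eta_n\chi(s))+o(\eta_n)$$

*uniformly on compact sets, then $\liminf_n\mathcal D(W_n)/\eta_n\ge c(\chi)$.*

*Proof.* Choose smooth compactly supported $g_1,g_2,g_3$ biorthogonal to $se^{-s^2/2}$, $s^2e^{-s^2/2}$, $\chi(s)e^{-s^2/2}$. Their Fourier transforms have bounded variation. So the integral of $g_j$ against the difference of two characteristic functions has modulus at most $C_\chi$ times the Kolmogorov distance between the two laws.

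Pass to a subsequence realizing the lower limit, which we may assume finite. Choose $\mathcal N(a_n,1+b_n)$ at distance $\mathcal D(W_n)+o(\eta_n)$ from $W_n$. As $W_n$ converges in law to $\mathcal N(0,1)$, we have $\epsilon_n:=|a_n|+|b_n|\to0$. The two characteristic functions differ by

$$e^{-s^2/2}\big(\eta_n\chi(s)-\mathrm ia_ns+b_ns^2/2\big)+O(\epsilon_n^2)+o(\eta_n).$$

Testing against $g_1$ and $g_2$ gives $\epsilon_n=O(\eta_n)$. Testing against $g_3$ then gives $\eta_n(1+o(1))\le C_\chi\mathcal D(W_n)$. ∎

**Lemma 3.** *Assume (i) or (ii). Let $h$ be finitely supported with $|h|\le1$, and let $0<\varepsilon\le1$ and $K\ge1$. There are a finitely supported $h'$ vanishing for $\ell<K$, an integer $n\ge K$ and $a\in\{1,2\}$ such that*

$$|h'|\le\varepsilon\qquad\text{and}\qquad n^{\gamma/2}\mathcal D(S_n(F^{a,h+h'}))\ge1/\varepsilon.$$

*Proof.* Let $D$ be a large number.

*Case (i).* Increase $K$ so that $D/\sqrt K\le\varepsilon/2$. We have $\sum_{\ell\ge K}\ell^{q'}u_\ell=\infty$. The converse of Hölder's inequality gives $h'$, finitely supported in $\{\ell\ge K\}$, with

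$$\Big\|\sum_\ell h'_\ell\mathbf 1_{A_\ell}\Big\|_q\le\varepsilon/2,\qquad\sum_\ell\ell h'_\ell u_\ell=D.$$

Then $|h'|\le\varepsilon$. By parity, the coefficient $c_3$ of $F^{a,h+h'}$ equals $3a^2c+c'$, where $c'$ does not depend on $a$ and

$$c=\sum_\ell(h_\ell+h'_\ell)u_\ell\,\mathbb E\big((\zeta_1+\dots+\zeta_\ell)^2f_\ell\big).$$

The last expectation is $\ell(\ell-1)\sin^2(\ell^{-1/2})\cos^{\ell-2}(\ell^{-1/2})\ge\ell/5$. So $c\ge D/5$, and $|c_3|\ge9D/10$ for one of the two values of $a$. Also $\sigma^2(F^{a,h+h'})\le12$.

By (2) and Lemma 2 with $\chi(s)=\pm\mathrm is^3$, the lower limit of $\sqrt n\,\mathcal D(S_n(F^{a,h+h'}))$ is at least a positive absolute constant times $D$. Take $D$ large, and then $n$ large.

*Case (ii).* Let $n\to\infty$ through powers of 2 such that $B_n:=n^{\beta q'}u_n\to\infty$. Put $\eta_n:=Dn^{-\gamma/2}$, and let $h'$ have the single non-zero term $h'_n:=\eta_n/(\sqrt n\,u_n)$. Since $\beta(q'-1)\le1/2$,

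$$|h'|=DB_n^{-1/q'}+\eta_n\to0,\qquad h'_n=DB_n^{-1}n^{\beta(q'-1)}=o(\sqrt n).$$

Write $\sigma:=\sigma(F^{1,h})$, $W:=S_n(F^{1,h})/(\sigma\sqrt n)$ and $V:=S_n(Q^{h'})/(\sigma\sqrt n)$. By (3), $\mathbb EV^2\le\eta_nh'_n/\sqrt n+2\eta_n^2=o(\eta_n)$. As $\gamma<1$, Taylor's formula and (2) give

$$\mathbb Ee^{\mathrm is(W+V)}=e^{-s^2/2}+\frac{\mathrm is\eta_n}{\sigma n}\sum_{k<n}\mathbb E\big(e^{\mathrm isW}f_n\circ\theta^k\,\big|\,n\le T_k<2n\big)+o(\eta_n).$$

The variable $T_k$ enters only one bounded term of $S_n(F^{1,h})$. Removing the conditioning therefore changes each expectation by $O(n^{-1/2})$.

Suppose $k/n\to x$. By the CLT for bounded $m$-dependent arrays, the pair $(W,n^{-1/2}(\zeta_{k+1}+\dots+\zeta_{k+n}))$ converges to a centred Gaussian pair with unit variances and correlation $(1-x)/\sigma$. So the $k$th expectation tends to $e^{-(1+s^2)/2}\big(1-\cosh((1-x)s/\sigma)\big)$, uniformly for $s$ in compact sets. After integrating over $x\in[0,1]$, we see that Lemma 2 applies to $W+V$ with

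$$\chi(s)=\mathrm ie^{-1/2}\big(s/\sigma-\sinh(s/\sigma)\big).$$

This function does not depend on $D$. Take $D>1/(\varepsilon c(\chi))$, $a=1$ and $n$ large. ∎

*Proof of Theorem 1.* Apply Lemma 3 repeatedly. At step $j\ge1$, take for $h$ the sum of the sequences $h^{(1)},\dots,h^{(j-1)}$ already built, and take $\varepsilon=2^{-j}$. Start with $K_1=1$. For $j\ge2$, choose $K_j>n_{j-1}$ with $n_{j-1}^2\mathbb P(T\ge K_j)\le1$. The lemma produces $h^{(j)}$, $n_j\ge K_j$ and $a_j$.

Let $h:=\sum_jh^{(j)}$, so that $|h|\le1$. The steps after the $j$th alter $S_{n_j}$ with probability at most $n_j\mathbb P(T\ge K_{j+1})\le1/n_j$. Hence

$$n_j^{\gamma/2}\mathcal D(S_{n_j}(F^{a_j,h}))\ge2^j-1.$$

Some value $a$ occurs infinitely often among the $a_j$. Take $F:=F^{a,h}$ and use Lemma 1. ∎

## 4. Moments of stopped sums

### 4.1. Innovations with durations

To cover Markov chains as well, we allow each innovation to produce several terms of the sum. In Sections 4 and 5, $(Y_k)_{k\ge0}$ is the canonical process on a product space, with filtration $(\mathcal F_k)$ and shift $\theta$. We consider two distributions,

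$$\mathbb P^0:=\mu^{\otimes\mathbb N}\qquad\text{and}\qquad\mathbb P:=\mu'\otimes\mu\otimes\mu\otimes\cdots.$$

Each innovation has a duration $\kappa(Y_k)\in\{1,2,\dots\}$, and $s_k:=\kappa(Y_0)+\dots+\kappa(Y_{k-1})$. Let $(\xi_l)_{l\ge0}$ be real random variables with $\xi_{s_1+l}=\xi_l\circ\theta$ for all $l$. Set

$$S_n:=\sum_{l<n}\xi_l,\qquad G:=\sum_{l<s_1}\xi_l,\qquad G^*:=\sum_{l<s_1}|\xi_l|.$$

We make the following assumptions.

- **(H1)** The variables $\xi_l\mathbf 1_{\{l<s_1\}}$ are $\mathcal F_T$-measurable for a stopping time $T\ge1$.
- **(H2)** Under both distributions, $G^*\in L^q$, $T\in L^p$ and $s_1$ has an exponential moment.
- **(H3)** Under $\mathbb P^0$, $G$ is centred and the support of $s_1$ has greatest common divisor 1.

We write $T_k:=T\circ\theta^k$, and similarly $G_k$ and $G^*_k$. For a finite stopping time $\tau$, the sequence $(Y_{\tau+1+k})_{k\ge0}$ is independent of $\mathcal F_\tau$ and has law $\mathbb P^0$, under either distribution. Consequently, for stopping times $\tau\le\tau'$ and $U\ge0$, we have Wald's identity

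$$\mathbb E\Big(\sum_{\tau<k\le\tau'}U\circ\theta^k\,\Big|\,\mathcal F_\tau\Big)=\mathbb E^0(U)\,\mathbb E(\tau'-\tau\,|\,\mathcal F_\tau).\tag{4}$$

Put $r:=\min(q/2,2)$. Then $r>1$, and $p\le r$ because $1+\gamma\le q-1$ and $q'<2$.

### 4.2. An inequality of Burkholder type

For a finite set $I\subset\mathbb N$ and $k\in I$, let

$$N_k:=1+\#\{l\in I:\ l<k\le l+T_l\}.$$

This variable is a function of the $Y_l$ with $\min I\le l<k$. The proof of the next lemma uses the independence of events carried by disjoint one-sided windows. Chazottes, Gallo and Takahashi [7] exploit the same feature to obtain concentration inequalities.

**Lemma 4.** *Under $\mathbb P^0$, every moment of $N_k$ is bounded uniformly in $I$ and $k$. If $U\in L^1(\mathcal F_T)$ is centred and each $a_k$ is bounded and $\mathcal F_{k-1}$-measurable, then*

$$\Big[\sum_{k\in I}a_k\,U\circ\theta^k\Big]\le2\sum_{k\in I}a_k^2N_k^2\,[U]\circ\theta^k.\tag{5}$$

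*Proof.* Let $l_1<\dots<l_j<l_{j+1}=k$. If $l_1,\dots,l_j$ are all counted in $N_k$, then $T_{l_i}\ge l_{i+1}-l_i$ for each $i\le j$. These $j$ events depend on disjoint blocks of innovations. Summing over the $l_i$ gives $\mathbb E^0\binom{N_k-1}{j}\le(\mathbb E^0T)^j$.

Next, $P_j(a_kU\circ\theta^k)$ vanishes unless $k\le j\le k+T_k$, in which case it equals $a_k(P_{j-k}U)\circ\theta^k$. Fix $j$, and list the indices $k\in I$ satisfying this condition as $k_1<k_2<\cdots$. Then $N_{k_i}\ge i$. Apply the inequality $(\sum_ix_i)^2\le2\sum_ii^2x_i^2$ and sum over $j$. ∎

**Lemma 5.** *Let $U\in L^{2r}(\mathcal F_T,\mathbb P^0)$ be centred. There is $C$ such that, under either distribution, for all finite stopping times $\tau\le\tau'$ and all $\mathcal F_{k-1}$-measurable $a_k\in[-1,1]$,*

$$\mathbb E\Big(\Big|\sum_{\tau<k\le\tau'}a_k\,U\circ\theta^k\Big|^{2p}\,\Big|\,\mathcal F_\tau\Big)\le C\,\mathbb E\big((\tau'-\tau)^p\,\big|\,\mathcal F_\tau\big).$$

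*Proof.* Condition on $\mathcal F_\tau$. It remains to prove, under $\mathbb P^0$, that $\Sigma:=\sum_{k<\Lambda}a_kU\circ\theta^k$ satisfies $\|\Sigma\|_{2p}\le C\|\Lambda\|_p^{1/2}$ whenever $\{\Lambda>k\}\in\mathcal F_{k-1}$ for all $k$. By Fatou's lemma we may assume $\Lambda$ bounded.

The variable $H:=[U]$ is $\mathcal F_T$-measurable and lies in $L^r$. For $\ell=1,2,4,\dots$, let $I_\ell:=[\ell-1,2\ell-1)$. Define $N_k$ relative to $I_\ell$, and set

$$V_\ell:=\Big(\frac1\ell\sum_{k\in I_\ell}N_k^2\Big)^{1/2},\qquad W_\ell:=\sum_{k\in I_\ell}N_k^2\,(H-\mathbb E^0H)\circ\theta^k.$$

Both variables are independent of $\{\Lambda\ge\ell\}$. Each moment of $V_\ell$ is bounded uniformly in $\ell$. Burkholder's inequality, (5) and $r/2\le1$ give

$$\mathbb E^0|W_\ell|^r\le C\sum_{k\in I_\ell}\mathbb E^0(N_k^{3r})\,\mathbb E^0\big([H-\mathbb E^0H]^{r/2}\big)\le C\ell .$$

Applying (5) on each $I_\ell$ with coefficients $a_k\mathbf 1_{\{\Lambda>k\}}$, we get

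$$[\Sigma]^{1/2}\le C\sum_{\ell\le\Lambda}\sqrt\ell\,V_\ell+C\sum_{\ell\le\Lambda}|W_\ell|^{1/2},$$

where the sums run over powers of 2. The $L^{2p}$-norm of the second sum is at most

$$C\sum_\ell\mathbb P^0(\Lambda\ge\ell)^{1/(2p)}\ell^{1/(2r)}\le C\|\Lambda\|_p^{1/2}\sum_\ell\ell^{1/(2r)-1/2}\le C\|\Lambda\|_p^{1/2}.$$

For the first sum, use $V_\ell\le(\Lambda/\ell)^{1/4}+(\ell/\Lambda)^{1/4}V_\ell^2$. This bounds it by $C\sqrt\Lambda+C\max_{\ell\le\Lambda}\sqrt\ell\,V_\ell^2$. The moment of order $2p$ of the maximum is at most

$$\sum_\ell\ell^p\,\mathbb P^0(\Lambda\ge\ell)\,\mathbb E^0V_\ell^{4p}\le C\,\mathbb E^0\Lambda^p.$$

Burkholder's inequality ends the proof. ∎

### 4.3. Cutting times

For a stopping time $\tau$, put $\tau^+:=\max_{k\le\tau}(k+T_k)$. This is a stopping time greater than $\tau$. At time $\tau^+$, all the terms produced by the innovations $Y_0,\dots,Y_\tau$ are known.

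**Lemma 6.** *Under either distribution, there are stopping times $0=\tau_0<\tau_1<\cdots$ such that $\tau_{j+1}\ge\tau_j^+$, $\mathbb E\tau_1^p<\infty$ and*

$$\mathbb E\big((\tau_{j+1}-\tau_j)^p\,\big|\,\mathcal F_{\tau_j}\big)\le C\qquad(j\ge1).$$

*Proof.* Let $\rho_0:=0$, $\rho_{i+1}:=\rho_i^+$ and $V_i:=\mathbb E((\rho_{i+1}-\rho_i)^p|\mathcal F_{\rho_i})$. Then $\mathbb EV_0=\mathbb ET^p<\infty$. Choose $K$ with $\mathbb E^0(T^p\mathbf 1_{\{T>K\}})\le1/4$. Since $\rho_{i+2}-\rho_{i+1}\le\max_{\rho_i<k\le\rho_{i+1}}T_k$, identity (4) yields

$$\mathbb E(V_{i+1}|\mathcal F_{\rho_i})\le K^p+V_i/4 .$$

Fix $i$, and let $J$ be the first index greater than $i$ with $V_J\le4K^p$. Put $y_k:=\mathbb E(V_{i+k}\mathbf 1_{\{J>i+k\}}|\mathcal F_{\rho_i})$. Then $y_0=V_i$, $y_1\le K^p+V_i/4$, and $y_{k+1}\le y_k/2$ for $k\ge1$. By Minkowski's inequality,

$$\mathbb E\big((\rho_J-\rho_i)^p\,\big|\,\mathcal F_{\rho_i}\big)\le\Big(\sum_ky_k^{1/p}\Big)^p\le C(1+V_i).$$

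Take for $\tau_1<\tau_2<\cdots$ the successive times $\rho_i$, $i\ge1$, at which $V_i\le4K^p$. ∎

## 5. A Berry–Esseen theorem for stopping functionals

**Theorem 2.** *Assume (H1)–(H3). The series $b:=\mathbb E^0G^2+2\sum_{k\ge1}\mathbb E^0(GG_k)$ converges absolutely, and $\mathbb ES_n^2/n\to\sigma^2:=b/\mathbb E^0s_1$. If $\sigma>0$, then*

$$\sup_x|\mathbb P(S_n\le x\sigma\sqrt n)-\Phi(x)|\le Cn^{-\gamma/2}.$$

We use Tikhomirov's product expansion of the characteristic function [16], with the cutting times of Lemma 6 in place of deterministic blocks. The expansion then has no mixing error and becomes an exact renewal equation.

### 5.1. A renewal equation for the characteristic function

Let $\psi_m:=\mathbb E^0e^{\mathrm itS_m}$, with $\psi_m:=1$ for $m\le0$. Put $L_{-1}:=0$ and $L_j:=s_{\tau_j+1}$. For fixed $m\ge1$ and for $j\ge0$, set

$$R_j:=S_{L_j\wedge m}-S_{L_{j-1}\wedge m},\qquad\Pi_j:=\prod_{k=0}^j(e^{\mathrm itR_k}-1),\qquad U_j:=S_m-S_{L_j\wedge m}.$$

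The variables $R_j$ and $\Pi_j$ are $\mathcal F_{\tau_{j+1}}$-measurable, and $\Pi_j=0$ for $j\ge m$. Telescoping gives

$$e^{\mathrm itS_m}=e^{\mathrm itU_0}+\sum_{j\ge0}\Pi_je^{\mathrm itU_{j+1}}.$$

Since $\mathbb E(e^{\mathrm itU_j}|\mathcal F_{\tau_j})=\psi_{m-L_j}$, we obtain, under either distribution,

$$\mathbb Ee^{\mathrm itS_m}=\mathbb E\psi_{m-s_1}+\sum_{j\ge0}\mathbb E(\Pi_j\psi_{m-L_{j+1}}).\tag{6}$$

**Lemma 7.** *The series $b$ converges absolutely. There is $t_0\in(0,1]$ such that, for $|t|\le t_0$ and $m\ge1$,*

$$\sum_{j\ge0}\mathbb E\big(|\Pi_j|L_{j+1}^\beta\big)\le C|t|\quad\text{under either distribution,}\tag{7}$$

$$\Big|\sum_{j\ge0}\mathbb E^0\Pi_j+\frac{bt^2}2\Big|\le C\big(|t|m^{-2}+t^2m^{-\gamma/2}+|t|^{2+\gamma}\big).\tag{8}$$

*Proof.* Set $Z_1:=|R_1|+L_1^{1/2}$ and $Z_j:=|R_j|+(L_j-L_{j-1})^{1/2}$ for $j\ge2$. Uniformly in $m\le\infty$,

$$\mathbb EZ_1^{2p}\le C,\qquad\mathbb E(Z_j^{2p}|\mathcal F_{\tau_{j-1}})\le C\quad(j\ge2).\tag{9}$$

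Indeed, $R_j$ differs from $\sum_{\tau_{j-1}<k\le\tau_j}\mathbf 1_{\{s_k<m\}}G_k$ by at most $\max_{\tau_{j-1}<k\le\tau_j}G_k^*$. The sum is controlled by Lemmas 5 and 6. The maximum is controlled by (4) with $U=(G^*)^{2p}$. For $L_j-L_{j-1}$, apply the same two lemmas with $U=s_1-\mathbb E^0s_1$.

Write $\eta_k:=|e^{\mathrm itR_k}-1|$, so that $\eta_0\le|t|G^*$ and $\eta_k\le\min(2,|t|Z_k)$ for $k\ge1$. Let $1\le a\le j+1$, and let $J$ be $\{1,\dots,j\}$ or $\{3,\dots,j\}$. We claim that, for small $|t|$,

$$\Big\|Z_a^{2\beta}\prod_{k\in J}\eta_k\Big\|_{q'}\le C4^{-j}.\tag{10}$$

Keep the indices of $J\setminus\{a\}$ that have the parity of $a$; there are at least $j/2-3$ of them. Bound the other factors $\eta_k$ by 2. Since $Z_k$ is $\mathcal F_{\tau_{k+1}}$-measurable, we can apply (9) successively, starting from the largest remaining index. As $q'\le2\beta q'\le2p$, the norm is at most $C2^j(C_0|t|)^{(j/2-3)^+}$ when $C_0|t|\le1$. This proves (10) for $C_0|t|\le1/64$.

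Now $L_{j+1}^\beta\le\sum_{a=1}^{j+1}Z_a^{2\beta}$. By Hölder's inequality and (10), the $j$th term of (7) is at most $C|t|\,\|G^*\|_q(j+1)4^{-j}$. This proves (7).

From here on we work under $\mathbb P^0$. For $k\ge1$, the variable $G\mathbf 1_{\{\tau_1<k\}}$ is independent of $G_k$. So, for any signs $a_k$,

$$\sum_{k=1}^Ka_k\mathbb E^0(GG_k)=\mathbb E^0\Big(G\sum_{k=1}^{K\wedge\tau_1}a_kG_k\Big).$$

By Lemma 5 the right-hand side is bounded, so $b$ converges absolutely. The same lemma lets us take $K\to\infty$ with $a_k=1$. This gives $b=\mathbb E^0(G^2+2G\bar R_1)$, where a bar denotes the value for $m=\infty$.

For $j\ge2$ we have $\eta_1\eta_2\le2|t|^{1+\gamma}(Z_1^{2\beta}+Z_2^{2\beta})$. Hölder's inequality and (10) then give

$$\sum_{j\ge2}\mathbb E^0|\Pi_j|\le C|t|^{2+\gamma}.$$

The variable $\Gamma:=G^*(G^*+Z_1+\bar Z_1)^{1+\gamma}$ has bounded expectation, by (9) and because $2+\gamma\le q$. Taylor's formula yields

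$$\Big|\Pi_0+\Pi_1-\mathrm itR_0+\frac{t^2}2(R_0^2+2R_0R_1)\Big|\le C|t|^{2+\gamma}\Gamma .$$

Moreover $|\mathbb E^0R_0|\le\mathbb E^0(G^*\mathbf 1_{\{s_1>m\}})\le Cm^{-2}$. Finally, $(R_0,R_1)=(G,\bar R_1)$ on $\{L_1\le m\}$, and $\mathbf 1_{\{L_1>m\}}\le Z_1^\gamma m^{-\gamma/2}$. Hence

$$|\mathbb E^0(R_0^2+2R_0R_1)-b|\le Cm^{-\gamma/2}\,\mathbb E^0\Gamma,$$

and (8) follows. ∎

### 5.2. Proof of Theorem 2

*Step 1: the variance.* Let $\tau:=\min\{k:s_{k+1}\ge n\}$ and $k_n:=\lfloor n/\mathbb E^0s_1\rfloor$. As $\tau<n$, the law of large numbers gives $\|\tau-k_n\|_p=o(n)$. The sum $S_n$ differs from $\sum_{k=1}^\tau G_k$ by at most $2\max_{k<n}G_k^*$, whose $L^2$-norm is $O(n^{1/q})$. Lemma 5, applied between $\tau\wedge k_n$ and $\tau\vee k_n$, now shows that

$$\Big\|S_n-\sum_{k=1}^{k_n}G_k\Big\|_2=o(\sqrt n).$$

Therefore $\mathbb ES_n^2/n\to\sigma^2$.

*Step 2: dependence of $\psi_m$ on $m$.* Assume $\sigma>0$, and fix $n$ and $0<|t|\le t_0$. Put

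$$w_m:=(1+mt^2)^{-\beta},\qquad\varepsilon_m:=t^2(|t|^\gamma+m^{-\gamma/2})w_m,$$

$$A:=1+\max_{1\le m\le n}\frac{|\psi_m|}{w_m},\qquad B:=\max_{1\le m\le n}\frac{|\psi_m-\psi_{m-1}|}{t^2w_m+|t|m^{-2}},\qquad M:=A+B.$$

The number $M$ is finite, and we shall bound it uniformly in $n$ and $t$. For $1\le m\le n$ and integers $s\ge0$,

$$|\psi_{m-s}-\psi_m|\le CM\big((st^2)^\beta w_m+|t|(s/m)^\beta\big).$$

Since $\beta\le1$, this follows by bounding the left-hand side as below:

- by $3Aw_m$, if $s\le m/2$ and $st^2\ge1$;
- by $4Bs(t^2w_m+|t|m^{-2})$, if $s\le m/2$ and $st^2<1$;
- by $2$, if $s>m/2$ and $mt^2\ge1$;
- by $B(mt^2+2|t|)$, if $s>m/2$ and $mt^2<1$.

As $m^{-\beta}=w_m(m^{-1}+t^2)^\beta\le w_m(m^{-\gamma/2}+|t|^\gamma)$, we deduce that

$$|t|\,|\psi_{m-s}-\psi_m|\le CMs^\beta\varepsilon_m.\tag{11}$$

Together with (7), this gives, under either distribution,

$$\sum_j\mathbb E(\Pi_j\psi_{m-L_{j+1}})=\psi_m\sum_j\mathbb E\Pi_j+O(M\varepsilon_m).\tag{12}$$

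*Step 3: solving the equation.* Let $e_m:=\psi_m-\mathbb E^0\psi_{m-s_1}$ and $g_m:=|t|m^{-2}+M\varepsilon_m$. By (6), (8), (12) and $|\psi_m|\le\min(1,Aw_m)$,

$$e_m=-\tfrac12bt^2\psi_m+O(g_m).$$

By (H2) and (H3), the function

$$\sum_{s\ge0}v_sz^s:=\frac{1-z}{1-\mathbb E^0z^{s_1}}$$

is analytic in a disc of radius greater than 1. So $v_s$ decays geometrically, and $\sum_sv_s=1/\mathbb E^0s_1$. Taking generating functions of $(\psi_m-1)_{m\ge1}$ and $(e_m)_{m\ge1}$ gives $\psi_m-\psi_{m-1}=\sum_{s<m}v_se_{m-s}$. Using $g_{m-s}\le(1+s)^2g_m$ and (11), we obtain

$$\psi_m-\psi_{m-1}=-\tfrac12\sigma^2t^2\psi_m+O(g_m).\tag{13}$$

Thus $\psi_m=\lambda\psi_{m-1}+O(g_m)$, where $\lambda:=(1+\sigma^2t^2/2)^{-1}$. We have

$$\lambda^{s/2}\le\frac C{1+st^2},\qquad w_{m-s}\le(1+st^2)w_m,\qquad k^{-2}\le w_k(k^{-2}+t^2).$$

Hence

$$|\psi_m-\lambda^m|\le Cw_m\sum_{k=1}^m\lambda^{(m-k)/2}\Big(|t|k^{-2}+Mt^2(|t|^\gamma+k^{-\gamma/2})\Big)\le CM|t|^\gamma w_m.\tag{14}$$

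The last step uses $t^2\sum_s\lambda^{s/2}\le C$, $t^2\sum_{k\le t^{-2}}k^{-\gamma/2}\le2|t|^\gamma$, and $k^{-\gamma/2}\le|t|^\gamma$ for $k>t^{-2}$.

*Step 4: $M$ is bounded.* By (14), $A\le C+CM|t|^\gamma$. Considering separately $m\ge|t|^{-1/4}$ and $m<|t|^{-1/4}$, we find

$$\varepsilon_m\le2|t|^{\gamma/8}(t^2w_m+|t|m^{-2}).$$

So (13) gives $B\le CA+CM|t|^{\gamma/8}$. Altogether $M\le C+CM|t|^{\gamma/8}$. After decreasing $t_0$, we have $M\le C$ for all $n$ and all $0<|t|\le t_0$.

*Step 5: conclusion.* Under $\mathbb P$, relations (6), (7), (11) and (12) give $|\mathbb Ee^{\mathrm itS_n}-\psi_n|\le C|t|w_n$. Also

$$|\lambda^n-e^{-n\sigma^2t^2/2}|\le Cnt^4\lambda^n\le Ct^2w_n.$$

With (14), this yields

$$\big|\mathbb Ee^{\mathrm itS_n}-e^{-n\sigma^2t^2/2}\big|\le\frac{C|t|^\gamma}{(1+nt^2)^{\beta}}\qquad(|t|\le t_0).$$

Since $2\beta>\gamma$, the integral in (1) is $O(n^{-\gamma/2})$. ∎

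### 5.3. Application to i.i.d. sequences

**Theorem 3.** *Let $(X_k)$ be i.i.d., $0<\delta\le\infty$ and $0<\gamma\le\min(1,\delta)$. Let $T$ be a stopping time with*

$$T\in L^p,\qquad p=\max\Big(1,\ \frac{1+\gamma}2\cdot\frac{2+\delta}{1+\delta}\Big).$$

*Then, for every centred $F\in L^{2+\delta}(\mathcal F_T)$, the series $\sigma^2(F)$ converges absolutely. If it is positive, then $\Delta_n(F)=O(n^{-\gamma/2})$.*

*Proof.* Apply Theorem 2 with $Y_k=X_k$, $\kappa\equiv1$, $\xi_l=F\circ\theta^l$ and the stopping time $T\vee1$. ∎

In the next statement, "always" means for every i.i.d. sequence, every stopping time $T$ of the kind specified, and every centred $F\in L^{2+\delta}(\mathcal F_T)$ for which $\sigma^2(F)$ converges absolutely and is positive.

**Corollary 1.** *(a) Let $1\le\delta\le\infty$, and prescribe the law of $T$. Then $\Delta_n(F)=O(n^{-1/2})$ always holds if and only if this law has a finite moment of order $(2+\delta)/(1+\delta)$.*

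*(b) Let $0<\delta\le\infty$ and $1\le u<\infty$, and require only that $T\in L^u$. The largest exponent $\gamma^*$ for which $\Delta_n(F)=O(n^{-\gamma^*/2})$ always holds is*

$$\gamma^*=\min\Big(1,\ \delta,\ 2u\,\frac{1+\delta}{2+\delta}-1\Big).$$

*Proof.* Part (a) combines Theorems 1 and 3.

In (b), the exponent $\gamma^*$ is attained by Theorem 3. Exponents above $\min(1,\delta)$ already fail for sums of i.i.d. variables [10]. If $\gamma^*<\gamma\le\min(1,\delta)$, then $u<\beta q'$. Apply Theorem 1 to a law with tail $k^{-a}$, where $u<a<\beta q'$. ∎

## 6. Markov setting

### 6.1. Geometrically ergodic chains

Let $\pi$ be a transition kernel on $\mathbb R^d$ with invariant probability $\nu$. As in [2], call it geometrically ergodic if $\|\pi^n(x,\cdot)-\nu\|\le A(x)\rho^n$ in total variation, where $\rho<1$ and $A$ is finite and $\nu$-integrable.

We use the following standard facts ([14], Chapters 5 and 15), valid on an absorbing set of full $\nu$-measure. There are a finite $\nu$-integrable function $V\ge1$, a set $D$ on which $V$ is bounded, and $\rho_1\in(0,1)$ such that

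$$\pi V\le\rho_1V+C\mathbf 1_D.$$

The hitting time $\tau_D$ then satisfies $\mathbb E_x\rho_1^{-\tau_D}\le V(x)$. Moreover $D$ can be chosen small, so that, by aperiodicity, there are an integer $n_0\ge1$, a number $\varepsilon\in(0,1/2]$ and a probability $\mu_0$ with

$$\pi^j(x,\cdot)\ge\varepsilon\mu_0\qquad(x\in D,\ j\in\{n_0,n_0+1\}).$$

### 6.2. The rate for the shift on the chain

**Theorem 4.** *Let $(X_k)$ be a stationary geometrically ergodic Markov chain. Let $0<\gamma\le1$ and $\gamma<\delta\le\infty$. Let $T$ be a stopping time of the chain with a moment of order greater than $p$, and let $F\in L^{2+\delta}(\mathcal F_T)$ be centred. Then $\mathbb E(S_n(F)^2)/n$ has a finite limit $\sigma^2$. If $\sigma>0$,*

$$\sup_x|\mathbb P(S_n(F)\le x\sigma\sqrt n)-\Phi(x)|=O(n^{-\gamma/2}).$$

*In particular, for these chains and $\delta>1$, the moment assumptions of the CLT in [2] already give the rate $n^{-1/2}$.*

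*Proof.* We use the classical splitting construction [15]. Run the chain until it reaches a point $x\in D$, and pick $j\in\{n_0,n_0+1\}$ by a fair coin. With probability $\varepsilon$, draw the state $j$ steps later from $\mu_0$ and start a new cycle there. Otherwise draw it from $(\pi^j(x,\cdot)-\varepsilon\mu_0)/(1-\varepsilon)$ and repeat. In both cases, fill in the intermediate states from their conditional law given the endpoints.

Let $Y_k$ record cycle $k$ up to the start of its successful trial, the value of $j$ in that trial, and an independent uniform variable used for the last filling. The $Y_k$ are independent, and identically distributed for $k\ge1$. The length of cycle $k$ is a function $\kappa(Y_k)$, and its path is a function of $(Y_k,Y_{k+1})$.

Because of the coin, the support of $\kappa(Y_1)$ contains two consecutive integers. The integrals of $V$ against $\nu$, $\mu_0$ and the residual kernels are uniformly bounded. So the times between trials have uniformly bounded conditional exponential moments. The number of trials in a cycle is geometric, hence every cycle length has an exponential moment.

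Let $\xi_l:=F(X_l,X_{l+1},\dots)$ and $T^{(l)}:=T(X_l,X_{l+1},\dots)$. Then (H1) holds with the stopping time

$$\hat T:=\min\Big\{k:\ s_k>\max_{l<s_1}(l+T^{(l)})\Big\}\le s_1+\sum_{l<s_1}T^{(l)}.$$

For any stationary sequence $(U_l)$ and $1\le u_1<u$, Hölder's inequality gives

$$\Big\|\sum_{l<s_2}|U_l|\Big\|_{u_1}\le\|U_0\|_u\sum_l\mathbb P(s_2>l)^{1/u_1-1/u}\le C\|U_0\|_u.$$

Choose $\delta_1\in[\gamma,\delta)$ close enough to $\delta$ that $T$ still has a moment of order greater than the corresponding value of $p$. Apply the last inequality to $(\xi_l)$ and to $(T^{(l)})$. It covers cycles 0 and 1, so (H2) holds under both distributions, with $\delta_1$ in place of $\delta$.

Finally, the ergodic theorem gives $S_n/n\to0$, $s_k/k\to\mathbb E^0s_1$ and $S_{s_k}/k\to\mathbb E^0G$ almost surely. Hence $\mathbb E^0G=0$, so (H3) holds and Theorem 2 applies. ∎

## 7. Conclusion

The exponent $(2+\delta)/(1+\delta)$ appeared in [2] in a sufficient condition for the CLT. For independent innovations and $\delta\ge1$, the moment of this order is exactly what the law of $T$ must have to guarantee the rate $n^{-1/2}$. When it is infinite, the examples of Section 3 miss this rate along a subsequence, and no correction of the mean or variance restores it. Since they are built on i.i.d. sequences, no mixing assumption can lower the threshold.

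Three cases are not settled here: upper bounds when $T$ is not integrable, the borderline moments for Markov chains, and upper bounds for general α-mixing processes. In the last case the path no longer starts afresh at the cutting times, so equation (6) is not available.
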